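# A Short Proof of Solution Existence and Compactness Criteria for Nonsmooth Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a locally Lipschitz function over an unbounded subset of $\mathbb R^n$ defined by a closed set and finitely many locally Lipschitz inequalities. Hung, Chuong and Anh used an extended tangency variety to characterize when such a problem has a solution and when its solution set is non-empty and compact. We give a short proof of both characterizations under the original hypotheses. One penalty argument shows that every feasible point can be replaced by a tangency point with the same norm and no larger objective value. The criteria then follow by comparing the optimal value with the lower limit of the objective at infinity. The proof uses no multiplier rule, subdifferential calculus or variational principle.

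**Keywords** Solution existence · Tangency variety · Limiting subdifferential · Quadratic penalty · Compactness

**Mathematics Subject Classification** 49J52 · 90C26 · 90C30 · 90C46

## 1 Introduction

Whether an optimization problem with an unbounded feasible set attains its infimum is a basic and often hard question. A quadratic function bounded from below on a non-empty polyhedron attains its infimum there [5], but testing attainment is strongly NP-hard already for polynomial problems of low degree [1].

One line of work treats the question through asymptotic cones and functions [2]. Another examines the points at which the objective is stationary relative to a sphere centered at the origin. Hà and Phạm [6] used these *tangency points* in polynomial optimization, and Phạm [13] characterized attainment, compactness of sublevel sets and coercivity for polynomial programs in terms of them. Lee, Lee and Phạm [10] treated semi-algebraic problems under qualification conditions. For locally Lipschitz data, tangency points were used in vector optimization in [9] and in robust optimization in [8].

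This paper deals with the problem

$$\inf\{f(x)\mid x\in S\},\qquad S:=\{x\in\Omega\mid h_i(x)\le 0,\ i=1,\dots,m\}.\tag{P}$$

Throughout, $\Omega\subset\mathbb R^n$ is closed, $f,h_1,\dots,h_m:\mathbb R^n\to\mathbb R$ are locally Lipschitz, and $S$ is unbounded. In this setting, Hung, Chuong and Anh [7] gave tangency criteria that answer two questions:

- When does (P) have a global solution? [7, Theorem 3.2]
- When is its solution set non-empty and compact? [7, Theorem 4.2]

Their proofs, the only ones we know in this generality, pass through a five-part proposition on sublevel sets and a theorem on coercivity. They repeatedly minimize $f$ on a sphere, apply the nonsmooth Fritz John rule [12, Corollary 6.6], and distinguish bounded from unbounded sequences.

We simplify this argument in two ways. First, we construct tangency points directly from the definition of the normal cone (Lemma 2.2). One penalized minimization produces both the point and its multipliers. Since the point is not prescribed in advance, no localization term is needed. Second, we use this construction only once, to translate the tangency conditions into statements about sublevel sets and about the lower limit $\omega$ of $f$ at infinity (Lemma 2.3). After that, each theorem takes a few lines and involves no minimizing sequences. The remaining propositions and theorems of [7] follow in the same way.

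The ingredients are known. Minimization over spheres is the method of [6, 7, 9, 10, 13]. In the semi-algebraic case, counterparts of Lemmas 2.2 and 2.3 appear in [13] and [10, Lemmas 3.10–3.12], and $\omega$ occurs within the proof of [7, Proposition 2.1]. Obtaining multipliers from a quadratic penalty goes back to McShane [11]; see [3] for smooth problems with a set constraint. Giving each nonsmooth function its own copy of the variable is the decoupling technique of variational analysis [4], used here in the form of Moreau envelopes [14]. Our contribution is the short, self-contained proof obtained by combining these devices.

Section 2 contains the lemmas and treats sublevel sets. Section 3 deals with the optimal value and with existence, and Section 4 with compactness. Section 5 concludes. Proposition 2.1 and the four theorems carry the same numbers as in [7]. The main results, Theorems 3.2 and 4.2, depend only on Lemmas 2.1–2.3.

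## 2 Preliminaries and Boundedness of the Sublevel Sets

We write $\mathbb B_r$ for the closed Euclidean ball of radius $r$ about the origin, and $s^+:=\max\{s,0\}$.

Let $z\in C\subset\mathbb R^d$. The *regular normal cone* $\widehat N(z;C)$ consists of all $v$ with $\langle v,z'-z\rangle\le o(\|z'-z\|)$ as $z'\to z$ in $C$. The *limiting normal cone* $N(z;C)$ consists of all limits of vectors $v_k\in\widehat N(z_k;C)$ with $z_k\to z$ in $C$. The *limiting subdifferential* of $\psi:\mathbb R^n\to\mathbb R$ is

$$\partial\psi(x):=\{v\mid (v,-1)\in N((x,\psi(x));\operatorname{epi}\psi)\}.$$

If $F$ is differentiable and $z$ is a local minimizer of $F$ on $C$, then $0\le F(z')-F(z)=\langle\nabla F(z),z'-z\rangle+o(\|z'-z\|)$ for $z'\in C$ near $z$. Hence

$$-\nabla F(z)\in\widehat N(z;C).\tag{2.1}$$

This is the only optimality condition that we use.

**Definition 2.1** (See [7, Definition 2.1])

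(i) The *extended tangency variety* $\Lambda$ is the set of $x\in S$ for which some non-zero $(\mu_0,\dots,\mu_m,\lambda)\in\mathbb R_+^{m+1}\times\mathbb R$ satisfies

$$0\in\mu_0\partial f(x)+\sum_{i=1}^m\mu_i\partial h_i(x)+\lambda x+N(x;\Omega),\qquad \mu_ih_i(x)=0,\ i=1,\dots,m.$$

For $r>0$, we put $\Lambda_r:=\Lambda\setminus\mathbb B_r$.

(ii) The set $T$ of *tangency values at infinity* consists of the real numbers $\lim_k f(x_k)$ with $x_k\in\Lambda$ and $\|x_k\|\to\infty$. Its least element, when there is one, is denoted by $\lambda_{\min}$.

(iii) The problem (P) is *coercive* if $f(x)\to+\infty$ as $\|x\|\to\infty$ in $S$.

In [7], the sets $\Lambda$, $\Lambda_r$ and $T$ are written $\Lambda^\infty(P)$, $\Lambda_r^\infty(P)$ and $T^\infty(P)$. Let $\inf(P)$ be the optimal value and $\mathcal S(P)$ the solution set. For $c\in\mathbb R$, let $S_{lev}(c):=\{x\in S\mid f(x)\le c\}$. When $S\cap\mathbb B_r\ne\emptyset$, let $p(r):=\min_{S\cap\mathbb B_r}f$. Finally, put

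$$\omega:=\liminf_{x\in S,\ \|x\|\to\infty}f(x)=\sup_{r>0}\ \inf_{S\setminus\mathbb B_r}f\ \in[-\infty,+\infty].$$

Then $\inf(P)\le\omega$, and (P) is coercive exactly when $\omega=+\infty$.

The first lemma is a form of the Weierstrass theorem.

**Lemma 2.1**

(i) *The set $S_{lev}(c)$ is compact if $c<\omega$ and unbounded if $c>\omega$.*

(ii) *The set $\mathcal S(P)$ is non-empty and compact if and only if some sublevel set is. This is the case when $\inf(P)<\omega$.*

*Proof* Sublevel sets are closed, so (i) follows from the definition of $\omega$. The function $f$ has the same minimizers on $S$ as on any non-empty sublevel set. If that set is compact, they form a non-empty compact set. Conversely, a non-empty $\mathcal S(P)$ equals $S_{lev}(\inf(P))$. For the last claim, apply (i) with $\inf(P)<c<\omega$. □

The next lemma contains all the nonsmooth analysis that we need.

**Lemma 2.2** *For every $\bar x\in S$, there is $y\in\Lambda$ with $\|y\|=\|\bar x\|$ and $f(y)\le f(\bar x)$.*

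*Proof* Put $h_0:=f$, $\rho:=\|\bar x\|$ and $B:=\mathbb B_{\rho+1}$. Let $\ell$ be a Lipschitz constant of $h_0,\dots,h_m$ on $B$. For $k\in\mathbb N$, define $G_{ik}(x,u):=h_i(u)+k\|u-x\|^2$ and

$$\Phi_k(x,u_0,\dots,u_m):=G_{0k}(x,u_0)+k\sum_{i=1}^m\big(G_{ik}(x,u_i)^+\big)^2+k\big(\|x\|^2-\rho^2\big)^2 .$$

Let $(x_k,u_{0k},\dots,u_{mk})$ minimize $\Phi_k$ on the compact set $(\Omega\cap B)\times B^{m+1}$. Since $\Phi_k$ is nondecreasing in each $G_{ik}$, we may take $u_{ik}$ to be a minimizer of $G_{ik}(x_k,\cdot)$ on $B$. Set

$$g_{ik}:=G_{ik}(x_k,u_{ik}),\qquad v_{ik}:=2k(x_k-u_{ik}).$$

*The point.* Comparing $u_{ik}$ with $x_k$ gives

$$k\|u_{ik}-x_k\|^2\le h_i(x_k)-h_i(u_{ik})\le\ell\|u_{ik}-x_k\|,$$

so $\|u_{ik}-x_k\|\le\ell/k$ and $\|v_{ik}\|\le2\ell$. Along a subsequence, $x_k\to y\in\Omega$ and $v_{ik}\to v_i$ for $i=0,\dots,m$. It follows that $u_{ik}\to y$ and $g_{ik}\to h_i(y)$. Comparison with the point $(\bar x,\dots,\bar x)$ gives

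$$g_{0k}+k\sum_{i=1}^m(g_{ik}^+)^2+k\big(\|x_k\|^2-\rho^2\big)^2\le f(\bar x).$$

Dropping the penalty terms shows that $f(y)\le f(\bar x)$. Dividing the inequality by $k$ shows that $y\in S$ and $\|y\|=\rho$. In particular, $x_k$ and all $u_{ik}$ are interior to $B$ for large $k$.

*The multipliers.* For such $k$, the pair $(u_{ik},h_i(u_{ik}))$ locally minimizes $(u,t)\mapsto t+k\|u-x_k\|^2$ on $\operatorname{epi}h_i$. By (2.1), $(v_{ik},-1)$ is a regular normal to $\operatorname{epi}h_i$ at this pair. Hence $v_i\in\partial h_i(y)$.

Likewise, $x_k$ locally minimizes the differentiable function $\Phi_k(\cdot,u_{0k},\dots,u_{mk})$ on $\Omega$. By (2.1),

$$-\sum_{i=0}^m a_{ik}v_{ik}-b_kx_k\in\widehat N(x_k;\Omega),\tag{2.2}$$

where $a_{0k}:=1$, $a_{ik}:=2kg_{ik}^+$ for $i\ge1$, and $b_k:=4k(\|x_k\|^2-\rho^2)$. Divide (2.2) by the norm of $(a_{0k},\dots,a_{mk},b_k)$. Along a further subsequence, the normalized coefficients tend to a unit vector $(\mu_0,\dots,\mu_m,\lambda)\in\mathbb R_+^{m+1}\times\mathbb R$, and

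$$-\sum_{i=0}^m\mu_iv_i-\lambda y\in N(y;\Omega).$$

If $i\ge1$ and $h_i(y)<0$, then $a_{ik}=0$ for large $k$, so $\mu_i=0$. Thus $y\in\Lambda$. □

We can now remove $\Lambda$ and $T$ from the criteria.

**Lemma 2.3** *Let $r>0$ and $c\in\mathbb R$.*

(i) *We have $f>c$ on $\Lambda_r$ if and only if $S_{lev}(c)\subset\mathbb B_r$.*

(ii) *We have $\displaystyle\inf_{\Lambda_r}f=\inf_{S\setminus\mathbb B_r}f\le\omega$ and $\displaystyle\liminf_{x\in\Lambda_r,\ \|x\|\to\infty}f(x)=\omega$.*

(iii) *Let $\inf(P)>-\infty$. If $\omega=+\infty$, then $T=\emptyset$. Otherwise, $\lambda_{\min}$ exists and equals $\omega$.*

*Proof* By Lemma 2.2 and the inclusion $\Lambda\subset S$, the set $S_{lev}(c)$ meets $S\setminus\mathbb B_r$ exactly when it meets $\Lambda_r$. This is (i). As $c$ is arbitrary, the two infima in (ii) agree. They do so for every radius, so the lower limits at infinity agree too. Thus $\omega$ is the least limit in $[-\infty,+\infty]$ of $f$ along sequences in $\Lambda$ tending to infinity. Since $\omega\ge\inf(P)$, this gives (iii). □

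**Proposition 2.1** *Let $\inf(P)>-\infty$. If $T=\emptyset$, then all sublevel sets are compact. If $T\neq\emptyset$, then $\lambda_{\min}$ exists, $\lambda_{\min}\ge\inf(P)$, and $S_{lev}(c)$ is compact for $c<\lambda_{\min}$ and non-compact for $c>\lambda_{\min}$. In that case, $S_{lev}(\lambda_{\min})$ is compact if and only if $f>\lambda_{\min}$ on $\Lambda_r$ for some $r>0$.*

*Proof* Combine Lemma 2.1(i) with Lemma 2.3(i) and (iii). □

We close the section by showing that Lemma 2.3(iii) needs its lower bound.

**Example 2.1** Let $\Omega=\mathbb R$, $m=1$, $h_1\equiv-1$ and $f(x)=\min\{x,0\}$. Each $x\ne0$ lies in $\Lambda$, with $\mu_0=1$, $\mu_1=0$ and $\lambda=-f'(x)/x$. Hence $T=\{0\}$, whereas $\omega=-\infty$.

## 3 Finiteness of the Optimal Value and Existence of Solutions

We begin with boundedness from below and coercivity.

**Theorem 3.1**

(i) *For each $r>0$, we have $\inf(P)>-\infty$ if and only if $\inf_{\Lambda_r}f>-\infty$.*

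(ii) *The following are equivalent: (a) $\inf(P)>-\infty$ and $T=\emptyset$; (b) every sublevel set is compact; (c) (P) is coercive.*

*Proof* Since $f$ is bounded on $\mathbb B_r$, assertion (i) follows from Lemma 2.3(ii). By Lemma 2.1(ii), $\omega=+\infty$ forces $\inf(P)>-\infty$. Lemmas 2.3(iii) and 2.1(i) therefore show that each condition in (ii) means $\omega=+\infty$. □

The first main result characterizes the existence of a solution.

**Theorem 3.2** *For the problem (P), the following are equivalent.*

(i) *$\mathcal S(P)\neq\emptyset$.*

(ii) *Exactly one of the following holds:*

- (a) *$\inf(P)>-\infty$ and $T=\emptyset$;*
- (b) *$\inf(P)>-\infty$, $T\ne\emptyset$, and $f(\bar x)\le\lambda_{\min}$ for some $\bar x\in S$.*

(iii) *Some $x^*\in S$ satisfies $f(x^*)\le\inf_{\Lambda_r}f$ for all $r>0$.*

(iv) *For some $r>0$,*

$$S\cap\mathbb B_r\neq\emptyset\quad\text{and}\quad p(r)\le\liminf_{x\in\Lambda_r,\ \|x\|\to\infty}f(x).\tag{3.1}$$

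*Proof* Consider the condition

$$f(\bar x)\le\omega\quad\text{for some }\bar x\in S.\tag{3.2}$$

By Lemma 2.3, condition (ii) says that $\inf(P)>-\infty$ and (3.2) holds, (iii) implies (3.2), and (iv) is equivalent to (3.2). If a solution exists, then $\inf(P)>-\infty$, and this solution satisfies (iii) and (3.2). So (i) implies the other three conditions, and each of them implies (3.2).

Now assume (3.2). Either $\bar x$ is a solution, or $\inf(P)<f(\bar x)\le\omega$ and Lemma 2.1(ii) provides one. □

## 4 Compactness of the Set of Solutions

We first record three equivalent sufficient conditions.

**Theorem 4.1** *Each of the following conditions is equivalent to $\inf(P)<\omega$, and so implies that $\mathcal S(P)$ is non-empty and compact:*

- (a) *$-\infty<\inf(P)\notin T$;*
- (b) *$f(\bar x)<\inf_{\Lambda_r}f$ for some $\bar x\in S$ and some $r>\|\bar x\|$;*
- (c) *$\inf(P)<\liminf_{x\in\Lambda_r,\,\|x\|\to\infty}f(x)$ for some $r>0$.*

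*Moreover, if $\mathcal S(P)$ is non-empty and compact and $T=\emptyset$, then (P) is coercive.*

*Proof* For (b) and (c), use Lemma 2.3(ii), which shows that $\inf_{\Lambda_r}f$ increases to $\omega$ as $r\to\infty$. By Lemma 2.1(ii), the inequality $\inf(P)<\omega$ makes $\mathcal S(P)$ non-empty and compact, and hence $\inf(P)$ finite. When $\inf(P)$ is finite, Lemma 2.3(iii) shows that $\inf(P)\in T$ exactly when $\inf(P)=\omega$. This settles (a). The last claim also follows from Lemma 2.3(iii). □

The second main result gives necessary and sufficient conditions. In (iii)(b) we spell out the requirement $T\neq\emptyset$, which in [7] is implicit in the use of $\lambda_{\min}$.

**Theorem 4.2** *For the problem (P), the following are equivalent.*

(i) *$\mathcal S(P)$ is non-empty and compact.*

(ii) *$S_{lev}(c)$ is non-empty and compact for some $c\in\mathbb R$.*

(iii) *Exactly one of the following holds:*

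- (a) *(P) is coercive;*
- (b) *$\inf(P)>-\infty$, $T\neq\emptyset$, and either $\lambda_{\min}>\inf(P)$, or there are $r>0$ and $\bar x\in S$ with $f(\bar x)=\lambda_{\min}<f(x)$ for all $x\in\Lambda_r$.*

(iv) *For some $r>0$, condition (3.1) holds and no sequence $u_k\in\Lambda_r$ satisfies both $\|u_k\|\to\infty$ and $f(u_k)=p(r)$ for all $k$.*

*Proof* [(i) ⇔ (ii)] This is Lemma 2.1(ii).

[(i) ⇒ (iii), (iv)] Choose $\bar x\in\mathcal S(P)$ and $r>0$ with $\mathcal S(P)\subset\mathbb B_r$. Then

$$p(r)=f(\bar x)=\inf(P)\le\omega\qquad\text{and}\qquad f>\inf(P)\ \text{ on }\Lambda_r.$$

By Lemma 2.3(ii), this gives (iv). Now apply Lemma 2.3(iii). If $\omega=+\infty$, then (a) holds, and (b) fails because $T=\emptyset$. Otherwise (a) fails and $\lambda_{\min}=\omega\ge\inf(P)$. Strict inequality gives the first alternative of (b), and equality gives the second.

[(iii) ⇒ (i)] Under (a) or the first alternative of (b), we have $\inf(P)<\omega$. Under the second alternative, $\bar x\in S_{lev}(\lambda_{\min})\subset\mathbb B_r$ by Lemma 2.3(i). In either case Lemma 2.1(ii) applies.

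[(iv) ⇒ (i)] By Lemma 2.1(ii), we may assume that $\inf(P)=\omega$. By (3.1) and Lemma 2.3(ii), $\inf(P)\le p(r)\le\omega$. Hence $p(r)=\inf(P)$, and $\mathcal S(P)=S_{lev}(p(r))$ is non-empty and closed. The second part of (iv) gives $R\ge r$ such that $f\neq p(r)$, and therefore $f>p(r)$, on $\Lambda_R$. By Lemma 2.3(i), $\mathcal S(P)\subset\mathbb B_R$. □

**Remark 4.1** Some argument producing multipliers is unavoidable, because Theorem 4.2 implies the Fritz John rule for (P). Indeed, let $\bar x\in\mathcal S(P)$ and minimize $f(x)+\|x-\bar x\|^2$ over $(x,t)\in S\times\mathbb R$. The solution set $\{\bar x\}\times\mathbb R$ is unbounded, so (iv) fails, although (3.1) holds for $r>\|\bar x\|$. Hence some $(\bar x,t)$ with $t\ne0$ is a tangency point. The last coordinate of the inclusion in Definition 2.1 reads $\lambda t=0$, so $\lambda=0$. The remaining relations are the Fritz John conditions at $\bar x$.

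The final example shows that, when $\inf(P)=\omega$, the solution set may be empty, non-empty and compact, or unbounded.

**Example 4.1** Let $\Omega=\mathbb R$, $m=1$ and $h_1(x)=-x$, so that $S=[0,+\infty)$. For each objective below, $\Lambda_r=(r,+\infty)$ and $\inf(P)=\omega=\lambda_{\min}=0$.

- For $f(x)=e^{-x}$, condition (3.2) fails and $\mathcal S(P)=\emptyset$.
- For $f(x)=xe^{-x}$, the second alternative of Theorem 4.2(iii)(b) holds with $\bar x=0$, and $\mathcal S(P)=\{0\}$.
- For $f(x)=\sin^2x$, condition (3.2) holds but $f$ vanishes somewhere on every $\Lambda_r$, and $\mathcal S(P)=\{0,\pi,2\pi,\dots\}$ is unbounded.

## 5 Conclusions

We have derived the existence and compactness criteria of [7], under their original hypotheses, from the Weierstrass theorem and one penalty argument. The only property of the tangency variety used in Lemma 2.3 and in the theorems is that it is a subset of $S$ satisfying Lemma 2.2. The criteria therefore remain valid for any other subset with that property. It would be useful to identify smaller subsets of this kind that can still be computed from the data.
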